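# Mean-square Stabilizability via Periodic Output Feedback for Non-minimum Phase Networked Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time invariant (LTI) plant receives its control signals over independent packet dropping channels, without acknowledgements. The plant is square, has relative degree one, and has no pole or zero on the unit circle. Su, Lu, Wu, Fu and Chen found the dropout probabilities at which an LTI controller can stabilize it in mean square, provided each non-minimum phase zero belongs to a single input. We find the admissible region for linear controllers of any prescribed period $N$ and for zeros of any direction.

The main result describes how this region depends on $N$. If distinct non-minimum phase zeros have distinct $N$-th powers, the region contains a set obtained by idling suitable channels once per period. This set is given by linear matrix inequalities and involves the zeros only through the supports of their directions. Consider a ray that meets the boundary of the state feedback region at a positive scaling. Under three non-degeneracy conditions, the set is exact along the ray up to an error exponentially small in $N$, and its distance from that boundary is of order $1/N$. For a single-input plant outside an explicit exceptional set, the critical dropout probability is $M^{-2N/(N-1)}+O(e^{-cN})$, where $M$ is the product of the moduli of the unstable poles.

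## 1 Introduction

The amount of packet loss that a feedback loop can tolerate is well understood under state feedback. Elia [3] modeled the losses as multiplicative noise and showed that the single-input threshold is set by the product of the unstable poles. Xiao, Xie and Qiu [14] obtained the corresponding result for the total capacity of parallel channels. Qi, Chen, Su and Fu [10] treated output feedback for minimum phase multivariable plants.

Non-minimum phase zeros shrink the admissible region. Su, Lu, Wu, Fu and Chen [12, Theorem 1] determined it for LTI controllers when each zero is attached to one column of the plant. Li, Lu and Su [8] extended that result to channels with random delays and expressed it as a generalized eigenvalue problem. They kept both restrictions: the controller is LTI and the zeros are attached to columns.

The penalty due to the zeros depends on the class of controllers. It disappears when acknowledgements are available [11], and for some plants a nonlinear estimator can infer the fate of each packet [4]. Within the linear class, Khargonekar, Poolla and Tannenbaum [7] showed that periodic compensation can overcome limitations caused by zeros. Braslavsky, Middleton and Freudenberg [2] used periodic feedback with fast sampling for this purpose over an additive noise channel. Ishii [6] studied loss thresholds under a given periodic transmission schedule. These works do not determine what a linear controller of a prescribed period can achieve in the setting of [12].

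We address this question for square plants of relative degree one without poles or zeros on the unit circle.

* Theorem 1 gives the exact region for every period $N$ and arbitrary zero directions. Theorem 1 of [12] is the case $N=1$ with zeros attached to columns.
* Theorem 2 gives a subregion that does not depend on the locations of the zeros, provided distinct zeros have distinct $N$-th powers.
* Theorem 3, the main result, is a converse. Along the rays and under the non-degeneracy conditions stated there, no linear controller of period $N$ improves on this subregion by more than $O(e^{-cN})$.

Closed forms follow for one input and for one unstable pole. The diagonal scalings and Wonham forms that we use come from [9], [10], [12] and [14]. The controller in Section 3 is a periodic LQG controller (see [1]). Lemma 3 adapts the Perron–Frobenius argument of Evans and Høegh-Krohn [5].

Section 2 formulates the problem and Section 3 constructs the controller. Section 4 states the results and gives an example. Section 5 concludes, and the longer proofs are in the appendices.

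We write $A^T$, $A^*$, $A^\dagger$, $\mathrm{Tr}\,A$ and $\|A\|$ for the transpose, conjugate transpose, pseudo-inverse, trace and spectral norm. We put $A^{-iT}=(A^{-i})^T$ and $|x|_X^2=x^*Xx$. A *weight* is an $N$-periodic sequence of nonnegative diagonal $r\times r$ matrices. It is *positive* if all its diagonal entries are positive. The diagonal entries of weights $\Gamma,\Theta,W$ are $\gamma_j,\theta_j,w_j$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

## 2 Problem Formulation

The plant $G$ is
$$x(k+1)=A_Gx(k)+B_Gv(k),\qquad y(k)=C_Gx(k),\qquad v(k),y(k)\in\mathbb R^r .$$

**Assumption 1.** The pair $\{A_G,B_G\}$ is controllable, $\{A_G,C_G\}$ is detectable, and $C_GB_G$ is invertible. No pole or zero lies on the unit circle. At least one pole and at least one zero lie outside it.

This assumption is in force throughout.

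The controller sends $\tilde u_j(k)$ over channel $j$, and the plant receives $v_j(k)=\alpha_j(k)\tilde u_j(k)$. The variables $\alpha_j(k)\in\{0,1\}$ are mutually independent, and $\alpha_j(k)=0$ with probability $p_j\in(0,1)$. We absorb the mean channel gain into the controller by setting $u_j=(1-p_j)\tilde u_j$. Then
$$v(k)=u(k)+\Delta(k),\qquad \Delta_j(k)=\omega_j(k)u_j(k),$$
where the $\omega_j(k)$ are independent, with zero mean and variance $\sigma_j=p_j/(1-p_j)$. Let $\Sigma=\mathrm{diag}\{\sigma_1,\dots,\sigma_r\}$.

**Definition 1.** A *controller of period $N$* is a causal finite-dimensional linear system from $y$ to $u$ with deterministic $N$-periodic coefficients. It is *mean-square stabilizing* if the second moment of the closed-loop state tends to zero for every initial state. The set of vectors $p=(p_1,\dots,p_r)$ for which such a controller exists is denoted by $\mathcal P_N$.

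The *nominal loop* is the closed loop with $\Delta$ regarded as an external input. Let $T(k,l)$, $k>l$, be its impulse response from $\Delta(l)$ to $u(k)$. For a positive weight $\Gamma$, define
$$J_j(l)=\sum_{k>l}|T(k,l)e_j|^2_{\Gamma(k)},$$
where $e_j$ is the $j$-th unit vector. The next lemma is the periodic form of the mean-square small gain theorem [9].

**Lemma 1.** *A controller of period $N$ is mean-square stabilizing if and only if the nominal loop is exponentially stable and some positive weight $\Gamma$ satisfies*
$$\sigma_jJ_j(l)<\gamma_j(l)\quad\text{for all } j,l. \tag{1}$$

*Proof.* Write the nominal loop as $\chi(k+1)=\mathcal A(k)\chi(k)+\sum_j\beta_j\Delta_j(k)$ and $u_j(k)=c_j(k)\chi(k)$. By the standard Lyapunov criterion, mean-square stability is equivalent to the existence of a periodic $V>0$ with
$$V(k)>\mathcal A(k)^TV(k+1)\mathcal A(k)+\sum_j\sigma_j|\beta_j|^2_{V(k+1)}\,c_j(k)^Tc_j(k).$$
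Given $V$, take $\gamma_j(k)$ slightly larger than $\sigma_j|\beta_j|^2_{V(k+1)}$. Then the nominal loop is stable and $J_j(l)\le|\beta_j|^2_{V(l+1)}$, which gives (1).

Conversely, let $V_\Gamma$ and $V_I$ be the periodic solutions of the nominal Lyapunov equation with forcing terms $\sum_j\gamma_jc_j^Tc_j$ and $I$. Then $J_j(l)=|\beta_j|^2_{V_\Gamma(l+1)}$. By (1), $V=V_\Gamma+\varepsilon V_I$ satisfies the criterion for small $\varepsilon>0$. ∎

## 3 Periodic Gramians and an Observer-based Controller

Choose coordinates in which $A_G=\mathrm{diag}\{A,A_s\}$, where $A$ carries the unstable poles and $A_s$ is stable. Let $x_u$ and $B=[b_1\ \cdots\ b_r]$ be the corresponding rows of $x$ and $B_G$. Put $M=|\det A|$.

Let $\Pi=I-B_G(C_GB_G)^{-1}C_G$. The non-minimum phase zeros are the eigenvalues of $\Pi A_G$ outside the unit circle. Let the columns of $H_G$ be a real basis of the associated invariant subspace, and write $\Pi A_GH_G=H_GA_z$. With $Z=-(C_GB_G)^{-1}C_GA_GH_G$, we have
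$$A_GH_G+B_GZ=H_GA_z,\qquad C_GH_G=0. \tag{2}$$
Let $H$ consist of the rows of $H_G$ that correspond to $x_u$.

A *zero direction* is a vector $\zeta=Z\xi$, where $\xi$ is a possibly complex eigenvector of $A_z$. By (2) and detectability, $\zeta\ne0$. Hence $\{A_z,Z\}$ is observable.

For weights $\Theta$ and $D$, define
$$Y_\Theta(k)=\sum_{i\ge1}A^{-i}B\,\Theta(k+i-1)B^TA^{-iT},\qquad S_D(k)=\sum_{i\ge1}A_z^{-iT}Z^TD(k-i)ZA_z^{-i}.$$
We drop the subscripts when they are clear. These Gramians are the unique periodic solutions of
$$AY(k)A^T=Y(k+1)+B\Theta(k)B^T,\qquad A_z^TS(k+1)A_z=S(k)+Z^TD(k)Z. \tag{3}$$

Suppose both are positive definite for all $k$, as they are when the weights are positive. Put $X=Y^{-1}$, $P=S^{-1}$ and
$$F(k)=-\Theta(k)B^TA^{-T}X(k),\qquad L(k)=-P(k+1)A_z^{-T}Z^TD(k).$$
Substituting (3) gives
$$A_F(k):=A+BF(k)=Y(k+1)A^{-T}X(k),\qquad A_L(k):=A_z+L(k)Z=P(k+1)A_z^{-T}S(k), \tag{4}$$
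$$X(k)=A_F^TX(k+1)A_F+F^T\Theta^\dagger F,\qquad P(k+1)=A_LP(k)A_L^T+LD^\dagger L^T, \tag{5}$$
where omitted arguments equal $k$.

If $\Theta=\Gamma^{-1}$ is positive, then $\Gamma F+B^TX(k+1)A_F=0$. With $R(k)=\Gamma(k)+B^TX(k+1)B$, it follows that
$$|u|^2_{\Gamma(k)}+|Ax_u+Bu|^2_{X(k+1)}=|x_u|^2_{X(k)}+|u-F(k)x_u|^2_{R(k)}. \tag{6}$$
Taking $u=0$ shows that $F^TRF=A^TX(k+1)A-X(k)$.

Let $K_{\Theta,D}$ be the following controller of period $N$, whose state is $\bar x$:
$$\begin{aligned}\hat x(k)&=\bar x(k)+\big(B_G+H_GL(k-1)\big)(C_GB_G)^{-1}\big(y(k)-C_G\bar x(k)\big),\\ u(k)&=F(k)\hat x_u(k),\qquad \bar x(k+1)=A_G\hat x(k)+B_Gu(k).\end{aligned}$$

**Lemma 2.** *The nominal loop with $K_{\Theta,D}$ is exponentially stable. If it starts at rest, then $u(k)=F(k)\big(x_u(k)-H\eta(k)\big)$, where $\eta$ starts at zero and*
$$\eta(k+1)=A_L(k)\eta(k)-L(k)\Delta(k). \tag{7}$$

*Proof.* The error $e=x-\hat x$ obeys
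$$e(k+1)=\Pi A_Ge(k)-H_GL(k)\big[(C_GB_G)^{-1}C_GA_Ge(k)+\Delta(k)\big].$$
The range of $H_G$ is invariant, and substituting $e=H_G\eta$ gives (7). On the quotient space the dynamics are those induced by $\Pi A_G$, which are stable.

By (4), the transition matrices of $A_L$ and $A_F$ are $P(k)A_z^{-(k-l)T}S(l)$ and $Y(k)A^{-(k-l)T}X(l)$. Both decay exponentially. Thus, when $\Delta=0$, the error $e$ decays exponentially, and so in turn do $x_u$, $u$, $x$ and $\bar x$. ∎

## 4 Mean-square stabilizability

Let $\Gamma$ and $W$ be positive weights. Put $X=Y_{\Gamma^{-1}}^{-1}$ and $P=S_{W^{-1}}^{-1}$, and define
$$\Phi(\Gamma,W)=\sum_{k=0}^{N-1}\mathrm{Tr}\Big[X(k+1)BW(k)B^T+\big(A^TX(k+1)A-X(k)\big)HP(k)H^T\Big].$$

**Theorem 1.** *Under Assumption 1, for every $N\ge1$, we have $p\in\mathcal P_N$ if and only if some positive weight $\Gamma$ satisfies*
$$\sup_{W}\ \frac{\Phi(\Gamma,W)}{\sum_{k=0}^{N-1}\mathrm{Tr}\big[\Sigma^{-1}\Gamma(k)W(k)\big]}<1, \tag{8}$$
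*where the supremum is over positive weights.*

The proof is in Appendix A. By (8), $\mathcal P_N$ is open and is preserved when any $p_j$ is decreased.

To recover [12], take $N=1$ and attach to column $j$ one zero $z_j$ that is not a pole. Then $A_z=\mathrm{diag}\{z_j\}$, $Z=I$, $He_j=(z_jI-A)^{-1}b_j$ and $P=\mathrm{diag}\{(z_j^2-1)w_j\}$. The function $\Phi$ is now linear in $W$, and (8) becomes
$$\sigma_j\big|(z_jA-I)(z_jI-A)^{-1}b_j\big|_X^2<\gamma_j,\qquad j=1,\dots,r.$$
This is Theorem 1 of [12], in the Riccati form of [8, Theorem 3].

In general, (8) requires a search over $\Gamma$ and does not display the effect of the period. We therefore compare it with the inequalities
$$Y_\Theta(k+1)>\sigma_j\theta_j(k)\,b_jb_j^T\quad\text{for all } j,k. \tag{9}$$
They are linear in $\Theta$ and do not involve the zeros. Equivalently, $Y_\Theta>0$ and $\sigma_j\theta_j(k)|b_j|^2_{X(k+1)}<1$ for all $j,k$. Let $\mathcal Q$ be the set of $p$ for which a constant weight satisfies (9). This is the known region for state feedback and for minimum phase plants of relative degree one (see [10] and [8, Theorem 2]).

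**Definition 2.** A set $\mathcal I$ of channels is a *cover* if every zero direction has a nonzero entry with index in $\mathcal I$. A weight $\Theta$ *idles* channel $j$ if $\theta_j(k)=0$ for some $k$. The set $\mathcal Q_N$ consists of all $p$ for which (9) has a solution whose idled channels form a cover.

The set of all channels is a cover, and the empty set is not. Membership in $\mathcal Q_N$ is decided by at most $(N+1)^r$ systems of linear matrix inequalities, one for each choice of a cover and of one idle slot per channel in it.

**Theorem 2.** *Under Assumption 1, $\mathcal P_N\subseteq\mathcal Q$. If distinct non-minimum phase zeros have distinct $N$-th powers, then $\mathcal Q_N\subseteq\mathcal P_N$.*

The proof is in Appendix B. An idle channel injects no noise, so the observer can use that slot to correct its estimate of the zero dynamics.

We now turn to the converse. Fix a constant positive weight $\Gamma_*=\Theta_*^{-1}$, and let $X_*$ and $F_*$ be the associated constant matrices. Define $\Sigma_*$ by
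$$\sigma_{*j}=\gamma_{*j}/|b_j|^2_{X_*}.$$
On the ray $\Sigma=\kappa\Sigma_*$, let $\kappa_N$ and $\underline\kappa_N$ be the suprema of the $\kappa$ for which $p\in\mathcal P_N$ and $p\in\mathcal Q_N$, respectively.

**Assumption 2.**

* (a) For every division of the columns of $B$ into two nonempty groups, the reachable subspaces of the two groups under $A$ share a nonzero vector.
* (b) No nontrivial rotation about the origin maps the spectrum of $A$ onto itself.
* (c) $F_*H\xi\ne0$ for every eigenvector $\xi$ of $A_z$.

Condition (a) and controllability imply $b_j\ne0$ for all $j$, so $\Sigma_*$ is well defined.

**Theorem 3.** *Under Assumptions 1 and 2, the ray $\Sigma=\kappa\Sigma_*$ lies in $\mathcal Q$ exactly for $\kappa<1$. There are $c,C>0$, depending only on the plant and on $\Gamma_*$, such that for all large $N$*
$$\frac cN\le 1-\underline\kappa_N\le\frac CN,\qquad \kappa_N\le\underline\kappa_N+Ce^{-cN}.$$
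*If also distinct non-minimum phase zeros have distinct $N$-th powers, then*
$$0\le\kappa_N-\underline\kappa_N\le Ce^{-cN}.$$

The proof is in Appendix C. Some condition like (c) is necessary: if $F_*H=0$, then (8) holds with $\Gamma=\Gamma_*$ for every $\kappa<1$, and the zeros cost nothing.

If every pair $\{A,b_j\}$ is controllable, then (a) holds and every ray has the above form. Indeed, $Y_\Theta>0$ for every nonzero constant weight $\Theta$. Given $\Sigma$, the map $\theta\mapsto\big(1/(\sigma_j|b_j|_X^2)\big)_j$, normalized to sum to one, is therefore continuous on the closed simplex. A Brouwer fixed point is positive and has $\Sigma_*$ proportional to $\Sigma$.

The following corollaries are proved in Appendix D.

**Corollary 1.** *Let $r=1$ and $N\ge2$. Suppose that no ratio of two distinct unstable poles, or of two distinct non-minimum phase zeros, is a root of unity. Then $\hat p_N=\sup\mathcal P_N$ satisfies $\hat p_N\ge M^{-2N/(N-1)}$.*

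*Suppose also that no non-minimum phase zero solves $\prod_i(z-1/\lambda_i)=\prod_i(z-\lambda_i)$, where the $\lambda_i$ are the unstable poles, counted with multiplicity. Then*
$$\hat p_N=M^{-2N/(N-1)}+O(e^{-cN}).$$
*In this case, for $p<M^{-2}$ sufficiently close to $M^{-2}$, the least period of a stabilizing controller is $N_p$ or $N_p-1$. Here $N_p$ is the least integer exceeding $\log p/\log(pM^2)$.*

Under these conditions the zeros together cost one channel use per period, up to an exponentially small term. Their number and locations enter only that term.

**Corollary 2.** *Let $A=\lambda$ be scalar, let all $b_j$ be nonzero, and let $N\ge r$. Put $s_j=(1-p_j)/p_j$ and $s=1+\sum_js_j$. Then $p\in\mathcal Q_N$ if and only if*
$$\lambda^{2N}<s^N\max_{\mathcal I\text{ a cover}}\ \prod_{j\in\mathcal I}\Big(1-\frac{s_j}{s}\Big).$$
*If $B\zeta\ne0$ for every zero direction $\zeta$, then Theorem 3 applies to every ray.*

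For the last corollary, put $\{A,B\}$ in a Wonham form [13]. Then $A$ is block upper triangular with diagonal blocks $A_1,\dots,A_r$, and $b_j$ vanishes below its $j$-th block $b_{jj}$. Each pair $\{A_j,b_{jj}\}$ is controllable. Let $M_j=|\det A_j|$, with $M_j=1$ for an empty block.

**Corollary 3.** *Let $N\ge2$. Suppose that distinct unstable poles have distinct $N$-th powers, and likewise for the non-minimum phase zeros. For every Wonham form and every cover $\mathcal I$, the region $\mathcal P_N$ contains the hyper-rectangle*
$$p_j<M_j^{-2N/(N-1)}\ \ (j\in\mathcal I),\qquad p_j<M_j^{-2}\ \ (j\notin\mathcal I).$$
*The supremum over $\mathcal P_N$ of the blocking probability $\prod_jp_j$ lies between $M^{-2N/(N-1)}$ and $M^{-2}$.*

**Example 1.** The plant in [12, Example 1] has the zeros $-2$ and $1.5$, with directions $e_1$ and $e_2$. After scaling the states and inputs,
$$A=\mathrm{diag}\{2,-1.5,2.5\},\qquad b_1=(1,1,0)^T,\qquad b_2=(0,1,1)^T.$$
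Its two Wonham forms have $(M_1,M_2)=(2,3.75)$ and $(3,2.5)$. They give the following rectangles.

| Controller | First vertex | Second vertex | Larger area |
|---|---|---|---|
| LTI, from [12] | $(0.1758,\ 0.0142)$ | $(0.0476,\ 0.0246)$ | $2.50\times10^{-3}$ |
| Period 5, from Corollary 3 | $(0.1768,\ 0.0367)$ | $(0.0642,\ 0.1012)$ | $6.49\times10^{-3}$ |

The first rectangle of period 5 contains both LTI rectangles.

Assumption 2 holds here for every $\Gamma_*$. Conditions (a) and (b) are immediate. For (c), the kernel of $B^TA^{-T}$ is spanned by $(2,1.5,2.5)^T$, so the kernel of $F_*$ is spanned by $X_*^{-1}(2,1.5,2.5)^T$. The first and third entries of this vector are $7\theta_{*1}/24$ and $64\theta_{*2}/399$. On the other hand, $He_1$ has third entry zero and $He_2$ has first entry zero, and both vectors are nonzero.

## 5 Conclusion

For plants satisfying Assumption 1, we have extended the admissible region of [12] to every controller period and to arbitrary zero directions. Under Assumption 2 and non-resonance of the zeros, idling a cover of the channels once per period is optimal up to an exponentially small error. The loss relative to state feedback is then of order $1/N$.

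Theorem 3 does not treat rays that meet the boundary of $\mathcal Q$ only at degenerate scalings. Our results also concern stabilizability only. Between idle slots the estimation error follows the unstable zero dynamics, so a long period can amplify measurement noise considerably.

## Appendix A Proof of Theorem 1

Fix positive weights $\Gamma$ and $W$. We first show that, over the nominally stabilizing controllers of period $N$,
$$\min\ \sum_{l=0}^{N-1}\sum_jw_j(l)J_j(l)=\Phi(\Gamma,W). \tag{A.1}$$

*Lower bound.* Take such a controller, and let $E(k,l)$ be the nominal impulse response from $\Delta(l)$ to $u(k)-F(k)x_u(k)$. A unit impulse in channel $j$ at time $l$ gives $x_u(l+1)=b_j$. Summing (6) over $k>l$ yields
$$J_j(l)=|b_j|^2_{X(l+1)}+\sum_{k>l}|E(k,l)e_j|^2_{R(k)}. \tag{A.2}$$

By (2), for every $\xi$ the nominal loop has the trajectory
$$x(k)=H_GA_z^k\xi,\qquad \Delta(k)=ZA_z^k\xi,\qquad u(k)=0,\qquad k\in\mathbb Z,$$
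with the controller at rest. This trajectory decays as $k\to-\infty$. Since the loop is stable, the trajectory equals the convolution of the impulse response with $\Delta$. Hence
$$\sum_{i\ge1}E(k,k-i)ZA_z^{-i}=-F(k)H.$$

Let $\mathcal E$ be the block row with blocks $E(k,k-i)W(k-i)^{1/2}$. Let $\mathcal O$ be the block column with blocks $W(k-i)^{-1/2}ZA_z^{-i}$. Then $\mathcal E\mathcal O=-F(k)H$, and $\mathcal OP(k)\mathcal O^T$ is an orthogonal projection. Therefore
$$\sum_{l<k}E(k,l)W(l)E(k,l)^T\ \ge\ F(k)HP(k)H^TF(k)^T. \tag{A.3}$$

Multiply (A.2) by $w_j(l)$ and sum over $j$ and $0\le l<N$. By periodicity, the sum over $0\le l<N$, $k>l$ equals the sum over $0\le k<N$, $l<k$. Now (A.3) and the identity $F^TRF=A^TX(k+1)A-X(k)$ give the lower bound in (A.1).

*Attainment.* For $K_{\Gamma^{-1},W^{-1}}$, Lemma 2 gives
$$E(k,l)=F(k)HA_L(k-1)\cdots A_L(l+1)L(l).$$
Iterating the second identity in (5) shows that (A.3) is an equality. This proves (A.1).

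*Necessity of (8).* If (1) holds, there is $\varrho<1$ with $J_j(l)\le\varrho\gamma_j(l)/\sigma_j$ for all $j,l$. By (A.1), the supremum in (8) is at most $\varrho$.

*Sufficiency of (8).* The responses $T$ of the nominally stabilizing controllers of period $N$ form a convex set. This follows from the Youla parametrization, or directly as follows.

Take two such controllers $K_1,K_2$, coefficients $a_1+a_2=1$, and a matrix $L_0$ with $A_G-L_0C_G$ stable. Use the controller
$$\iota=y-C_G(a_1x_1+a_2x_2),\qquad x_i(k+1)=A_Gx_i+B_Gu_i+L_0\iota,$$
$$u_i=K_i(C_Gx_i+\iota),\qquad u=a_1u_1+a_2u_2,$$
where $i=1,2$ labels the two copies. The error $e=x-a_1x_1-a_2x_2$ obeys $e(k+1)=(A_G-L_0C_G)e+B_G\Delta$. Each $x_i+e$ is a plant trajectory of the nominal loop with $K_i$. So the new loop is stable and has response $a_1T_1+a_2T_2$.

Let $\Gamma$ satisfy (8). Let $\mathcal J\subset\mathbb R^{Nr}$ be the set of vectors that dominate $\big(\sigma_jJ_j(l)/\gamma_j(l)\big)_{j,l}$ entrywise for some nominally stabilizing controller. This set is convex, because each $J_j(l)$ is convex in $T$.

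Suppose that no element of $\mathcal J$ has all entries below one. By separation, there is a probability vector $\nu$ whose inner product with every element of $\mathcal J$ is at least one. Put $w_j(l)=(\nu_{j,l}+\varepsilon)\sigma_j/\gamma_j(l)$ with $\varepsilon>0$. Then $\Phi(\Gamma,W)\ge1$ by (A.1), while the denominator in (8) is $1+Nr\varepsilon$. Letting $\varepsilon\to0$ contradicts (8). Hence some controller satisfies (1), and Lemma 1 applies. ∎

## Appendix B Proof of Theorem 2

If $p\in\mathcal P_N$, then (1) and (A.2) show that $\Theta=\Gamma^{-1}$ satisfies (9). Averaging (9) over a period gives a constant solution. So $p\in\mathcal Q$.

Now let $\Theta$ satisfy (9) and idle a cover. Let $D(k)$ have $j$-th diagonal entry $1$ if $\theta_j(k)=0$, and $0$ otherwise.

We claim that $S_D(k)>0$. Its kernel is
$$\{\xi:\ D(k-i)ZA_z^{-i}\xi=0\text{ for all }i\ge1\},$$
which is invariant under $A_z^{-N}$. If the kernel is nonzero, it contains a complex eigenvector $\xi$ of $A_z^N$. The map $z\mapsto z^N$ is injective on the spectrum of $A_z$ and has nonzero derivative there. Hence $A_z$ is a polynomial in $A_z^N$, and $\xi$ is an eigenvector of $A_z$. It follows that $D(l)Z\xi=0$ for all $l$. The zero direction $Z\xi$ then vanishes on a cover, a contradiction.

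The controller $K_{\Theta,D}$ is therefore well defined. Put $\gamma_j(l)=1/\theta_j(l)$ wherever $\theta_j(l)>0$. Wherever $\theta_j(l)=0$, row $j$ of $F(l)$ vanishes, so $u_j(l)=0$. Thus no cost $J_j(l)$ depends on the remaining entries of $\Gamma$.

If $\theta_j(l)>0$, then column $j$ of $L(l)$ vanishes. By Lemma 2, an impulse in channel $j$ at time $l$ leaves $\eta=0$ and produces $u=Fx_u$. By (5) and (9),
$$J_j(l)=|b_j|^2_{X(l+1)}<\gamma_j(l)/\sigma_j.$$
If $\theta_j(l)=0$, choose any $\gamma_j(l)>\sigma_jJ_j(l)$. Lemma 1 now gives $p\in\mathcal P_N$. ∎

## Appendix C Proof of Theorem 3

We first show that a solution of (9) with $\kappa=1-O(1/N)$ is almost stationary outside a bounded number of slots. We then show that a zero contributes order $N$ to $\Phi$ unless some channel in its support is almost idle.

Let $A_*=A+BF_*$, and let $f_j$ be the rows of $F_*$. For $X>0$, define
$$\mathcal R(X)=A^T\Big(X^{-1}+\sum_j\frac{b_jb_j^T}{\sigma_{*j}|b_j|_X^2}\Big)^{-1}A.$$
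This map is smooth, order preserving and homogeneous of degree one. By (3), $\mathcal R(X_*)=X_*$. By (3) and (4), its derivative at $X_*$ is
$$\mathcal L(V)=\sum_{j=0}^rG_j^TVG_j,\qquad G_0=A_*,\quad G_j=\sqrt{\sigma_{*j}}\,b_jf_j\ \ (j\ge1).$$

**Lemma 3.** *Under Assumption 2(a),(b), there are $\ell\ge1$ and $c>0$ such that, for all $V\ge0$,*
$$\mathcal R^\ell(X_*+V)\ge e^{c\min\{\|V\|,1\}}X_*.$$

*Proof.* Choose coordinates with $X_*=I$. Then $\mathcal L(I)=I$, $A_*=A^{-T}$ and $f_jA_*^i=-\theta_{*j}(A^{-i-1}b_j)^T$.

We first show that the $G_j$ have no nontrivial common invariant complex subspace. Let $\mathcal V$ be a common invariant subspace. It is invariant under $A=A_*-\sum_jb_jf_j$.

* If $b_j\in\mathcal V$, then $\mathcal V$ contains the reachable subspace of $b_j$.
* If $b_j\notin\mathcal V$, then $f_j\mathcal V=0$, and so $f_jA_*^i\mathcal V=0$ for all $i\ge0$. Thus $\mathcal V$ is orthogonal to the reachable subspace of $b_j$.

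By (a), all channels fall into the same case. By controllability, $\mathcal V$ is the whole space or zero.

The adjoint of $\mathcal L$ preserves positivity and trace, so it has a fixed point $Q\ge0$ of trace one. The range of $Q$ is invariant under all $G_j$. Hence $Q>0$.

Suppose that $\mathcal L(U)=\omega U$ with $|\omega|=1$ and $U\ne0$. Expanding the products gives
$$\sum_j\mathrm{Tr}\big[Q(UG_j-\omega G_jU)^*(UG_j-\omega G_jU)\big]=\mathrm{Tr}\big[Q(\mathcal L(U^*U)-U^*U)\big]=0.$$
So $UG_j=\omega G_jU$ for all $j$. The kernel of $U$ is then invariant, so $U$ is invertible and $UAU^{-1}=\omega A$. Condition (b) gives $\omega=1$. Every eigenspace of $U$ is now invariant, so $U$ is a multiple of $I$.

The map $\mathcal L$ is positive and fixes $I$, so its powers are bounded. Together with the preceding paragraph, this gives $\mathcal L^i(V)\to\mathrm{Tr}(QV)I$ as $i\to\infty$. Hence, for some $\ell$, we have $\mathcal L^\ell(V)\ge c\|V\|I$ for all $V\ge0$.

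Since $\mathcal R^\ell(I+V)=I+\mathcal L^\ell(V)+O(\|V\|^2)$, the assertion holds for small $V$. Monotonicity extends it to all $V\ge0$, with a smaller $c$. ∎

**Lemma 4.** *Under Assumption 2(a),(b), for each $\delta_0>0$ there are $C$ and $N_0$ with the following property. Let $N\ge N_0$, $0\le\delta\le\delta_0$ and $\kappa=e^{-\delta/N}$. Let $\Theta$ satisfy (9) with $\Sigma=\kappa\Sigma_*$. After $\Theta$ is multiplied by a positive constant, there is a periodic sequence $m(k)\in[1,e^\delta]$ such that*
$$\epsilon(k):=\Big\|\frac{X(k)}{m(k+1)}-X_*\Big\|+\Big\|\frac{X(k+1)}{m(k+1)}-X_*\Big\|+\|m(k+1)\Theta(k)-\Theta_*\|$$
*satisfies $\sum_{k=0}^{N-1}\epsilon(k)\le C\delta$.*

*Proof.* From (3), (9) and $\kappa\le1$, we get
$$\kappa\,\mathcal R(X(k+1))\le X(k)\le A^TX(k+1)A. \tag{C.1}$$
Let $m(k)$ be the largest number with $X(k)\ge m(k)X_*$. Scale $\Theta$ so that $\min_km(k)=1$. Put
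$$d(k)=\|X(k)/m(k)-X_*\|,\qquad g(k)=\log\frac{m(k)}{\kappa\,m(k+1)}.$$

All sums below are over one period. By (C.1), $g\ge0$, and periodicity gives $\sum g(k)=\delta$. It follows that $1\le m(k)\le e^\delta$ and $\sum|m(k)/m(k+1)-1|\le C\delta$.

Iterating (C.1) $\ell$ times and applying Lemma 3 gives
$$g(k-\ell)+\dots+g(k-1)\ge c\min\{d(k),1\}.$$
So $\sum\min\{d(k),1\}\le\ell\delta/c$. In particular, at most $n_0=\lceil\ell\delta_0/c\rceil$ slots per period have $d(k)>1$.

For $N>n_0$, each slot is followed within $n_0$ steps by one with $d\le1$. The upper bound in (C.1) then shows that $d(k)\le C$ for all $k$. Hence $\sum d(k)\le C\delta$. This bounds the sums of the first two terms of $\epsilon(k)$.

For the third term, put $a_j(k)=\theta_{*j}/\kappa-m(k+1)\theta_j(k)$. This is nonnegative, by (9) and $X(k+1)\ge m(k+1)X_*$. With $Y_*=X_*^{-1}$, equation (3) gives
$$\sum_ja_j(k)b_jb_j^T=(\kappa^{-1}-1)B\Theta_*B^T+A\big(Y_*-m(k+1)Y(k)\big)A^T-\big(Y_*-m(k+1)Y(k+1)\big).$$
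Both $X(k)/m(k+1)$ and $X(k+1)/m(k+1)$ are at least $e^{-\delta_0}X_*$, and inversion is Lipschitz on that set. Take traces, sum over $k$, and use $b_j\ne0$. This gives $\sum_{k,j}a_j(k)\le C\delta$. Since $N(\kappa^{-1}-1)\le C\delta$, the lemma follows. ∎

We now prove the theorem in four steps.

**Step 1: the boundary of $\mathcal Q$, and $1-\underline\kappa_N\ge c/N$.** The weight $\Theta_*$ satisfies (9) for every $\kappa<1$.

Suppose (9) had a solution for some $\kappa\ge1$. It would also be a solution for $\kappa=1$, and we may regard its period as arbitrarily large. Lemma 4 with $\delta=0$ gives $\epsilon\equiv0$. Then $\sigma_{*j}\theta_j(k)|b_j|^2_{X(k+1)}=1$, contradicting the strict inequality (9). Thus (9) forces $\kappa<1$.

A solution that idles a cover has some $\theta_j(k)=0$, and then $\epsilon(k)\ge\theta_{*j}$. Lemma 4 with $\delta_0=1$ shows that $-N\log\kappa\ge c$ for large $N$. Hence $1-\underline\kappa_N\ge c/N$.

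**Step 2: $1-\underline\kappa_N\le C/N$.** Let $X_0$ solve $X_0=A_*^TX_0A_*+I$, and choose $a_0>0$ with $a_0X_0\le X_*$. For $0<\varepsilon<1$, put $X'=X_*+a_0\varepsilon X_0$. Then $X_*\le X'\le(1+\varepsilon)X_*$. With constants independent of $\varepsilon$,
$$A_*^TX'A_*+F_*^T\Gamma_*F_*=X'-a_0\varepsilon I\le e^{-c_0\varepsilon}X',\qquad A^TX'A\le C_0X'.$$

Define periodic sequences by
$$\nu(k)=e^{-c_0\varepsilon(N-k)}\ \ (1\le k\le N),\qquad \Theta(0)=0,\qquad \Theta(k)=\Theta_*/\nu(k+1)\ \ (1\le k<N),$$
and let $\bar Y(k)=(\nu(k)X')^{-1}$.

The minimum over $u$ of $|u|^2_\Gamma+|Ax+Bu|^2_X$ is $x^TA^T(X^{-1}+B\Gamma^{-1}B^T)^{-1}Ax$. So the two inequalities for $X'$ imply
$$A\bar Y(k)A^T\le\bar Y(k+1)+B\Theta(k)B^T\quad\text{for all }k,$$
provided $C_0e^{-c_0\varepsilon(N-1)}\le1$. This proviso holds for $\varepsilon=C/N$ with a suitable $C$ and large $N$.

Iterating gives $\bar Y\le Y_\Theta$. For $\kappa=1-\varepsilon$, it follows that
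$$\kappa\sigma_{*j}\theta_j(k)\,b_j^TY_\Theta(k+1)^{-1}b_j\le(1-\varepsilon)(1+\varepsilon)<1.$$
Thus (9) holds, and $\Theta$ idles every channel.

**Step 3: a nearly optimal controller almost idles a cover.** Let $p\in\mathcal P_N$ lie on the ray, with $\kappa>\underline\kappa_N$. Take a stabilizing controller and a weight $\Gamma$ satisfying (1). As in Appendix B, $\Theta=\Gamma^{-1}$ satisfies (9).

By Steps 1 and 2, $\delta=-N\log\kappa$ lies in a fixed interval $[0,\delta_0]$. Scale $\Gamma$ as in Lemma 4, which does not affect (1). Then $\sum\epsilon(k)\le C$ and $X(k)\le CI$.

Apply (1) and (A.1) with $W=\Gamma^{-1}$, so that $P=S_\Gamma^{-1}$. This gives
$$\sum_{k=0}^{N-1}\mathrm{Tr}\big[F^TRF\,HPH^T\big](k)<\sum_{k=0}^{N-1}\sum_j\Big(\frac1{\kappa\sigma_{*j}}-\theta_j(k)|b_j|^2_{X(k+1)}\Big)\le C. \tag{C.2}$$
The last inequality holds because each summand is $O(\epsilon(k)+1/N)$.

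The unit eigenvectors of $A_z$ form a compact set. By (c), the quantity $|AH\xi|^2_{X_*}-|H\xi|^2_{X_*}$ has a positive minimum on this set. Hence there is $\epsilon_1>0$ such that $\epsilon(k)\le\epsilon_1$ implies
$$\gamma_j(k)\le C\ \text{ for all }j,\qquad |F(k)H\xi|^2_{R(k)}\ge c\ \text{ for all unit eigenvectors }\xi. \tag{C.3}$$
Call the other slots *bad*. There are at most $C_1$ bad slots per period, where $C_1\ge1$ does not depend on $N$.

Let $z_0>1$ be the least modulus of an eigenvalue of $A_z$. Put
$$a=\frac{\log z_0}{2C_1},\qquad n_1=\Big\lceil\frac{N}{4C_1}\Big\rceil,\qquad \mathcal I=\{j:\ \min_k\theta_j(k)\le e^{-aN}\}.$$
We claim that $\mathcal I$ is a cover for large $N$.

Otherwise $A_z$ has a unit eigenvector $\xi$, with eigenvalue $z$, whose direction $\zeta=Z\xi$ vanishes on $\mathcal I$. Then
$$\xi^*S_\Gamma(k)\xi=\sum_{i\ge1}|z|^{-2i}\sum_{j\notin\mathcal I}|\zeta_j|^2\gamma_j(k-i).$$
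Every $\gamma_j$ in this sum is less than $e^{aN}$.

Suppose that none of the slots $k,k-1,\dots,k-n_1$ is bad. By (C.3), the sum is then at most $C+Ce^{aN}z_0^{-2n_1}\le2C$. The Cauchy–Schwarz inequality gives
$$P(k)\ge\frac{\xi\xi^*}{\xi^*S_\Gamma(k)\xi}.$$
Together with (C.3), this bounds the $k$-th term on the left of (C.2) below by a positive constant.

For large $N$, at least $N-C_1(n_1+1)\ge N/2$ slots per period have this property. The remaining terms are nonnegative. So the left side of (C.2) is at least $cN$, a contradiction. The claim follows.

**Step 4: exact idling.** For each $j\in\mathcal I$, replace one entry per period with $\theta_j(k)\le e^{-aN}$ by zero. Call the resulting weight $\Theta'$. It idles a cover.

Since $Y_\Theta(k)\ge I/C$, the series defining the Gramian gives
$$Y_{\Theta'}(k)\ge Y_\Theta(k)-Ce^{-aN}I\ge(1-C'e^{-aN})Y_\Theta(k).$$
Also $\Theta'\le\Theta$. Hence, for large $N$, $\Theta'$ satisfies (9) with $\kappa$ replaced by $\kappa(1-C'e^{-aN})$.

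Since $\kappa<1$, we obtain $\kappa\le\underline\kappa_N+C'e^{-aN}$. Taking the supremum over $\kappa$ proves the bound on $\kappa_N$. The last assertion of the theorem follows from Theorem 2. ∎

## Appendix D Proofs of Corollaries 1–3

*Proof of Corollary 1.* Write $B=b$. We first show that
$$\mathcal Q_N=\big(0,\ M^{-2N/(N-1)}\big) \tag{D.1}$$
whenever distinct unstable poles have distinct $N$-th powers.

Taking determinants in (3) and multiplying over a period gives
$$M^{2N}=\prod_{k=0}^{N-1}\big(1+\theta(k)|b|^2_{X(k+1)}\big). \tag{D.2}$$
Under (9), each factor is less than $1/p$, and an idle slot contributes the factor one. Hence $p^{N-1}M^{2N}<1$.

Conversely, $Y_\Theta(k)>0$ for every nonzero weight. Otherwise, as in Appendix B, its kernel would contain an eigenvector of $A^T$ annihilated by $b^T$, contradicting controllability.

Consider the simplex of weights with $\theta(0)=0$ and $\sum_k\theta(k)=1$. The map $\theta\mapsto\big(1/|b|^2_{X(k+1)}\big)_{1\le k<N}$, normalized to sum to one, is continuous on it. At a Brouwer fixed point, the $N-1$ nontrivial factors in (D.2) all equal $M^{2N/(N-1)}$. This proves (D.1), and Theorem 2 gives the lower bound on $\hat p_N$.

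Next we check Assumption 2. Condition (a) is void. A rotation preserving the spectrum of $A$ is a root of unity and a ratio of two poles, so (b) holds.

For (c), let $A_z\xi=z\xi$ with $\xi\neq0$. By (2), $(zI-A)H\xi=bZ\xi$, where $Z\xi\ne0$. Controllability then implies that $z$ is not an eigenvalue of $A$. Since $A_*$ is similar to $A^{-T}$,
$$1-F_*(zI-A)^{-1}b=\frac{\det(zI-A_*)}{\det(zI-A)}=\prod_i\frac{z-1/\lambda_i}{z-\lambda_i}\ne1.$$
So (c) holds. The map $\sigma\mapsto p$ is Lipschitz, so Theorem 3 and (D.1) give the expansion of $\hat p_N$.

Finally, put $q_N=M^{-2N/(N-1)}$. For $p<M^{-2}$, the inequality $p<q_N$ is equivalent to $N\ge N_p$. Thus period $N_p$ suffices.

Since $q_{N+1}-q_N$ is of order $N^{-2}$, there is $N_1$ such that $\hat p_N\le q_{N+1}$ for all $N\ge N_1$. For $N<N_1$, we have $\hat p_N\le\hat p_{NN_1}<M^{-2}$. So if $p$ is sufficiently close to $M^{-2}$ and $p\in\mathcal P_N$, then $N\ge N_1$ and $p<q_{N+1}$. This gives $N\ge N_p-1$. ∎

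*Proof of Corollary 2.* Put $t_j(k)=\theta_j(k)b_j^2/Y(k+1)$. Then (3) and (9) read
$$\lambda^2Y(k)=Y(k+1)\Big(1+\sum_jt_j(k)\Big),\qquad Y(k)>0,\qquad 0\le t_j(k)<s_j.$$
Suppose channel $j\in\mathcal I$ is required to be idle in slot $k_j$. A periodic solution exists exactly when
$$\lambda^{2N}<\prod_{k=0}^{N-1}\Big(s-\sum_{j\in\mathcal I:\,k_j=k}s_j\Big).$$
Necessity follows by multiplying over a period. For sufficiency, take $t_j(k)=\vartheta s_j$ in all other slots, with $\vartheta\in(0,1)$ chosen so that the factors multiply to $\lambda^{2N}$.

For numbers $a_j\in[0,1]$, we have $1-\sum a_j\le\prod(1-a_j)$. So the right side is largest when the $k_j$ are distinct, which is possible because $N\ge r$. This gives the stated criterion.

Every pair $\{\lambda,b_j\}$ is controllable, so every ray has the required form, and (a) and (b) hold. Condition (c) follows from $F_*\ne0$ and $(z-\lambda)H\xi=B\zeta\ne0$. ∎

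*Proof of Corollary 3.* For each nonempty block, choose a scalar solution $\theta^{(j)}$ of (9) for the pair $\{A_j,b_{jj}\}$. If $j\in\mathcal I$, the proof of (D.1) supplies one with an idle slot. If $j\notin\mathcal I$, a constant works, by (D.2). For an empty block, take $\theta^{(j)}=0$.

Put $\theta_j=\varepsilon^{2j}\theta^{(j)}$, and multiply block $i$ of the state by $\varepsilon^{-i}$. As $\varepsilon\to0$, the matrix $A$ tends to $\mathrm{diag}\{A_1,\dots,A_r\}$. The vector $\varepsilon^jb_j$ tends to the vector whose only nonzero block is $b_{jj}$.

The inequalities (9) hold strictly in this limit, so they hold for small $\varepsilon$. The weight idles the cover $\mathcal I$, and Theorem 2 gives the hyper-rectangle. Taking $\mathcal I$ to be the set of all channels gives the lower bound on the supremum of the blocking probability.

For the upper bound, let $p\in\mathcal P_N\subseteq\mathcal Q$, and let $\Theta$ be a constant solution of (9). By (3) and Hadamard's inequality,
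$$M^2=\det\big(I+\Theta^{1/2}B^TXB\,\Theta^{1/2}\big)\le\prod_j\big(1+\theta_j|b_j|_X^2\big)<\prod_j\frac1{p_j}.$$
∎
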